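# Inadmissibility of $A_n$ for $n\ge2$: Finite Populations and Independent Sampling

Claude

*Autonomous unpublished manuscript*

SUMMARY

Hill's predictive procedure $A_n$, for real observations without ties, is proved to be inadmissible under the logarithmic score for every $n\ge2$. An explicit rule does strictly better in every finite population. For $n\ge4$ the dominating rules can be chosen so that, under independent sampling from any density, they become as good as knowing the density. By contrast, the single probability $k/(n+1)$ of falling below the $k$th order statistic is admissible under quadratic loss over finite populations, even with covariates. Under independent sampling from continuous distributions, with no covariates and $n\ge9$, it is admissible exactly when $k=1,2,n-1$ or $n$. With independent sampling, Euclidean covariates and $k/n$ converging in $(0,1)$, it is dominated for large $n$ by a consistent estimate of the conditional coverage.

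*Keywords*: ADMISSIBILITY; CONFORMAL PREDICTION; EXCHANGEABILITY; SCORING RULES; STEIN PHENOMENON

## 1. INTRODUCTION

The procedure $A_n$ of Hill (1968) forecasts a future observation when almost nothing is known about its source. Put $N=n+1$, and let $X_1,\ldots,X_N$ be real random quantities, of which the first $n$ are observed. Their ordered values $x_{(1)}<\dots<x_{(n)}$ cut the line into gaps $I_i=(x_{(i)},x_{(i+1)})$, $i=0,\ldots,n$, where $x_{(0)}=-\infty$ and $x_{(N)}=\infty$. Let $R$ be the index of the gap containing $X_N$. Our setting is the following.

(a) The joint law of the $N$ quantities is exchangeable and, until Section 4, countably additive.

(b) The $N$ values are almost surely distinct.

(c) Whatever the data, $A_n$ assigns probability $1/N$ to each value of $R$.

The procedure goes back to Fisher (1939) and Dempster (1963). Hill (1968) showed that no countably additive exchangeable law has (c) as its conditional distribution. Lane and Sudderth (1978) showed that finitely additive laws do. Hill (1993) realized $A_n$ by an explicit splitting process, and argued from this that it is appropriate for sampling from finite populations. The same probabilities give the nominal levels of conformal prediction. See Vovk *et al.* (2005), and Datta *et al.* (2025) for the connection.

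Behind these justifications lies a question that coherence does not answer. Can someone who knows only (a) and (b) be sure of forecasting better than $A_n$, in expectation? In Section 2 we show that this is possible exactly when $n\ge2$. Moreover, under independent sampling from any density, the improvement can tend to the whole advantage of a forecaster who knows that density.

Section 3 concerns a single probability $k/N$, the nominal coverage of a one-sided prediction interval or of a split conformal set. Over finite populations each of these probabilities is admissible, although for $n\ge2$ they are jointly inadmissible. This is an analogue of the phenomenon of Stein (1956). Under independent sampling, for $n\ge9$, all but four are inadmissible even singly. Section 4 returns to coherence and to the splitting process.

The closest earlier results known to us are these. Cover (1987), for $n=1$, and Jakobsen (2015), more generally, study favourable bets on $R$ at the odds of $A_n$. Such a bet need not yield a better forecast, since Cover's bet exists although $A_1$ is admissible. Brown (1988) and Yu (1989) proved inadmissibility results for best invariant estimators of a continuous distribution function, under losses of Cramér–von Mises type. The device of breaking invariance at a fixed point of the scale appears in Brown's paper.

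Vovk (2025a) uses fixed thresholds to reduce split conformal $p$-values under independent sampling, and Vovk (2025b) shows that gains of that kind are limited. Data-dependent reports of confidence were studied by Kiefer (1977). Braun *et al.* (2025) propose reporting a classifier's estimate of conformal coverage, and use its advantage over the nominal level as a diagnostic. We know of no earlier forecast that has been shown to dominate $A_n$ in either of the senses considered here.

## 2. RULES THAT DOMINATE $A_n$

*Definition 1.* A *rule* is a Borel function of the sample giving weights $w_0,\ldots,w_n\ge0$ with sum $N$. It assigns probability $w_i/N$ to $I_i$. Its *gain* over $A_n$ in logarithmic score is $\Gamma(w)=E\log w_R$.

*Definition 2.* A *population* is a set of $N$ numbers $y_0<\dots<y_n$, presented in uniformly random order. A rule *dominates* $A_n$ if its gain is strictly positive in every population.

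Conditioning on the set of $N$ values shows that every law satisfying (a) and (b) is a mixture of populations. A dominating rule therefore has positive gain in simple random sampling from any larger finite set of distinct numbers, and in independent sampling from any continuous distribution. By concavity, averaging a rule over the orderings of the sample cannot lower its gain. Thus any rule that we construct can be made symmetric.

The starting point is the waiting time paradox (Feller, 1971): a gap that covers a point chosen in advance tends to have more than its share of probability. Fix a distribution $H$ on the line with a continuous, strictly increasing distribution function. Write $h=H\{(x_{(1)},x_{(n)})\}$ and $\kappa=\log(9/8)$.

*Theorem 1.*

(i) For $n\ge2$ the rule
$$w_0=w_n=1-h/4,\qquad w_i=1+H(I_i)/2\quad(0<i<n)\tag{1}$$
dominates $A_n$. Its gain in a population is at least $\kappa H\{(y_0,y_n)\}/N$.

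(ii) For $n\ge4$, put $\rho_i=(x_{(i+1)}-x_{(i)})/(x_{(i+2)}-x_{(i-1)})$ if $2\le i\le n-2$, and $\rho_i=0$ otherwise. The rule
$$w_i^*=1+(2\rho_i-\rho_{i-1}-\rho_{i+1})/12\tag{2}$$
is invariant under changes of location and scale, and dominates $A_n$, with
$$\Gamma(w^*)\ge\frac{\kappa}{3N}\sum_{j=0}^{n-4}\frac{y_{j+3}-y_{j+1}}{y_{j+4}-y_j}.\tag{3}$$

(iii) For $n=1$, the only rule with non-negative gain in every population is $A_1$.

*Proof.* For a point $t$, define a rule $w^t$ as follows. If $t$ lies in a bounded gap, give that gap weight $3/2$, the two unbounded gaps weight $3/4$, and the rest weight 1. Otherwise use $A_n$. Rule (1) is the $H$-average of the $w^t$.

Let $t\in(y_0,y_n)$ differ from all the $y_j$, and hide each member of the population in turn. A member that is alone on its side of $t$ receives weight 1. On a side with at least two members, the nearest to $t$ receives $3/2$, the farthest $3/4$, and the others 1. At least one side is of this kind, since $N\ge3$. The product of the $N$ weights received is therefore at least $9/8$. For $t$ outside $[y_0,y_n]$ all weights are 1. Concavity of the logarithm gives (i).

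For (ii), $w_i^*$ is the mean of $1+\rho_i/2$, $1-\rho_{i-1}/4$ and $1-\rho_{i+1}/4$. Its logarithm is at least the mean of their logarithms. When $y_i$ is hidden, each of these factors that differs from 1 belongs to a block of five consecutive members with $y_i$ in its interior. Collect the factors by block. Let the four gaps of a block be proportional to $a,b,c,d$, with sum 1. Hiding its second, third and fourth members gives the factors $1-c/4$, $1+(b+c)/2$ and $1-b/4$. With $s=b+c\le1$, their product is at least
$$(1+s/2)(1-s/4)\ge1+s/8\ge(9/8)^s.$$
This proves (3).

For (iii), write the weights as $1+g(x)$ and $1-g(x)$. The hypothesis is that $\{1+g(y_1)\}\{1-g(y_0)\}\ge1$ for $y_0<y_1$. The two factors then have sum at least 2, so $g$ is non-decreasing. At any point of continuity $1-g^2\ge1$. Thus $g$ vanishes on a dense set, and hence everywhere. ∎

The improvement need not vanish as $n$ grows. For uniform observations each ratio in (3) has mean $1/2$, so the gain is at least $\kappa(n-3)/(6N)$.

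To see how large it could be, suppose that the observations are independent with continuous distribution $F$. A forecaster who knows $F$ uses the weights $NF(I_i)$. Since $F(I_R)$ has the beta$(2,n)$ distribution, this forecaster gains
$$\Gamma_n=1+\log N-\sum_{j=1}^N1/j\longrightarrow1-\gamma=0.4227\ldots,$$
where $\gamma$ is Euler's constant.

*Definition 3.* The *regret* of a rule at $F$ is
$$\Delta(w,F)=\Gamma_n-\Gamma(w)=E\sum_iF(I_i)\log\{NF(I_i)/w_i\}\ge0.$$

The regret of $A_n$ tends to $1-\gamma$ at every continuous $F$. We shall remove this regret while keeping exact domination. Candidate forecasts are fitted to most of the sample and checked on the rest. The gain from theorem 1 pays for the occasions on which the check misleads. Put
$$L=\lceil N/\log N\rceil,\qquad m=N-L,\qquad B=2\log N,\qquad\delta=1/\log N.$$

The following lemma uses exponential weights biased towards a default forecast, an idea found in Even-Dar *et al.* (2008). Their stability under small changes in the data is used as in McSherry and Talwar (2007).

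*Lemma 1.* For all sufficiently large $N$, and $1\le K\le N$, there is a continuous map from $u\in\mathbb R^K$ to probability vectors $(\lambda_0(u),\ldots,\lambda_K(u))$ with the following property. Suppose that $|a_{sj}|\le B$ for $1\le s\le K$ and $1\le j\le L$, and put $t_s=L^{-1}\sum_ja_{sj}$. Let each of the vectors $u_1,\ldots,u_L$ be within $5B/L$ of $t$ in every coordinate. Then
$$D:=\frac1L\sum_{j=1}^L\sum_{s=1}^K\lambda_s(u_j)a_{sj}\ \ge\ \max(0,\ \max_st_s-3\delta)-\zeta_N.\tag{4}$$
If $K=1$ and $t_1\ge4\delta$, then also $D\ge t_1-\zeta_N$. Here $\zeta_N$ depends only on $N$ and tends to 0 faster than every power of $1/N$.

*Proof.* Let $\eta=L\delta/(20B^2)$. Take $\lambda_0$ proportional to 1 and $\lambda_s$ proportional to $\exp\{\eta(u_s-2\delta)\}$, where $u_s$ here denotes a coordinate of $u$. Put
$$\beta=e^{-\eta\delta}\le\exp\{-N/(80\log^5N)\},\qquad\zeta_N=2BN\beta.$$
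Replacing $t$ by the vector $u_j$ changes $\log\lambda_s$ by at most $10\eta B/L=\delta/(2B)\le1$. Hence $|\lambda_s(u_j)-\lambda_s(t)|\le\lambda_s(t)\delta/B$, and
$$D\ge\sum_{s\ge1}\lambda_s(t)(t_s-\delta).$$
Each negative term has $\lambda_s(t)\le\beta$, so $D\ge-\zeta_N$.

Suppose that $t^*=\max_st_s\ge3\delta$. Then $\lambda_0(t)\le\beta$, and $\lambda_s(t)\le\beta$ whenever $t_s\le t^*-\delta$. Thus $D\ge t^*-2\delta-\zeta_N$, which completes the proof of (4).

If $K=1$ and $t_1\ge4\delta$, every $u_j$ is at least $3\delta$ when $N$ is large. Then $\lambda_0(u_j)\le\beta$ and $D\ge t_1-B\beta$. ∎

*Theorem 2.*

(i) There are rules $w^{(n)}$, $n\ge4$, each dominating $A_n$ and invariant under changes of location and scale, such that $\Delta(w^{(n)},F)\to0$ for every $F$ with a Lebesgue density.

(ii) For each $m$, let $P_m$ be any atomless distribution depending measurably on $m$ observations. There are rules $w^{(n)}$, $n\ge4$, each dominating $A_n$, such that for every continuous $F$
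$$\Delta(w^{(n)},F)\le\Big(1+\frac{c_0}{\log n}\Big)E\,\mathrm{KL}(F\,\|\,P_m)+O(n^{-2}).$$
Here KL is the Kullback–Leibler divergence, $c_0$ is an absolute constant, and the last term may depend on $F$.

Since $m/n\to1$, part (ii) transfers the usual convergence rates of density estimates and Bayesian predictive densities to rules that dominate $A_n$.

*Proof.* We first give a construction common to both parts. For $N$ below an absolute bound, use $w^*$. Otherwise take an atomless distribution $P$ fitted to the first $m$ observations, and numbers $\epsilon_1,\ldots,\epsilon_K$ in $[N^{-2},1]$. Candidate $s$ gives an interval $J$ the weight
$$v_s(J)=(1-\epsilon_s)NP(J)+\epsilon_s.$$
This defines a rule, and $|\log v_s|\le B$.

Condition on the first $m$ observations and on the set of the other $L$. Each of these $L$ values is equally likely to be the hidden one. Let $J_j$ be the interval between the neighbours of the $j$th of them among all $N$ values, with infinite end points at the extremes. Put $a_{sj}=\log v_s(J_j)$.

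When value $j$ is hidden, compute the vector $u_j$ in the same way as $t$, but omit term $j$ and use neighbours among the $n$ visible values. It is a function of the sample. One term is omitted and at most two are changed, so $u_j$ is within $5B/L$ of $t$.

Call a set *separated* if it contains five points $z_1<\dots<z_5$ with $z_4-z_2\ge(z_5-z_1)/2$. If the first $m$ observations are separated, let $v=\lambda_0+\sum_s\lambda_sv_s$, with the weights of lemma 1. Otherwise let $v$ be $A_n$. In the first case the conditional gain is at least $D$, by concavity. Finally, put
$$w^{(n)}=(1-N^{-2})v+N^{-2}w^*.$$

We next prove domination. In a population that is not separated, $v$ is always $A_n$, and theorem 1 gives a positive gain. In a separated population, some gap between consecutive members in $[z_2,z_4]$ has length at least $(z_5-z_1)/(2N)$. There are at least four gaps in $[z_1,z_5]$, and this one is neither first nor last. It is therefore one of the two middle gaps of a block of five consecutive members in $[z_1,z_5]$. By (3),
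$$\Gamma(w^*)\ge\kappa/(6N^2)\quad\text{in every separated population.}\tag{5}$$
Hence $\Gamma(w^{(n)})\ge\kappa/(6N^4)-\zeta_N$, which is positive beyond an absolute bound on $N$.

Now fix a continuous $F$. Five observations are separated with positive probability, since three may fall near one support point and two near another. Thus the first $m$ fail to be separated with probability exponentially small in $m$. Also $Et_s=\Gamma(v_s)$ by exchangeability, and $\Gamma(v)\le\Gamma_n\le1$. It follows from (4) that
$$\Gamma(w^{(n)})\ge\Gamma(v_s)-3\delta-O(N^{-2}).\tag{6}$$

For (i), take $K=N$ and $\epsilon_s=1/s$. Let $P$ be the normal kernel estimate based on $X_3,\ldots,X_m$, with bandwidth $|X_1-X_2|/\sqrt m$. The whole construction is then invariant. A kernel estimate is $L_1$-consistent for every density if its bandwidth tends to 0 and the product of bandwidth and sample size tends to infinity (Devroye, 1983). Applying this conditionally on $X_1,X_2$ gives
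$$E\,|1-P(I_R)/F(I_R)|\le E\sum_i|F(I_i)-P(I_i)|\to0.$$

Fix $s$, and put $V=NF(I_R)$ and $V'=(1-1/s)V+1/s$. Then $V'/v_s(I_R)\to1$ in probability. The positive part of its logarithm is at most $sV$, and $EV^2\le6$, so this positive part tends to 0 in mean. By concavity, $E\log V'\ge(1-1/s)\Gamma_n$. Thus (6) gives $\liminf\Gamma(w^{(n)})\ge(1-1/s)(1-\gamma)$ for every $s$, proving (i).

For (ii), take $K=1$, $P=P_m$ and $\epsilon_1=N^{-2}$. Grouping into gaps cannot increase the divergence, so
$$\Delta_1:=\Delta(v_1,F)\le E\,\mathrm{KL}(F\,\|\,P_m)+2N^{-2}.$$
By the last assertion of lemma 1, $3\delta$ in (6) can be replaced by $3\delta\Pr(t_1<4\delta)$. It remains to bound this probability. Put $V_j=NF(J_j)$ and $U_j=V_j/v_1(J_j)$. Then $t_1$ is the mean of the $\log V_j$ minus the mean of the $\log U_j$.

We have $E\log U_j=\Delta_1$ and $E(1/U_j)\le1$. The non-negative function $\psi(x)=\log x+1/x-1$ therefore satisfies $E\psi(U_j)\le\Delta_1$. There is an absolute $c$ with $\log x\le0.05+c\psi(x)$ for all $x>0$. By Markov's inequality, the mean of the $\log U_j$ exceeds $0.1$ with probability at most $20c\Delta_1$.

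The $F$-spacings of all $N$ observations are independent of the ranks. They can be written $Z_i/\sum_{i'}Z_{i'}$, with $N+1$ independent standard exponential variables $Z_i$. The $V_j$ are then $N(Z_i+Z_{i+1})/\sum_{i'}Z_{i'}$ for $L$ distinct indices $i$. The variables $\log(Z_i+Z_{i+1})$ have mean $1-\gamma$ and a finite moment generating function near 0. Those with even $i$ are independent, as are those with odd $i$. Apply Chernoff's bound to these two groups and to $\sum Z_i$. It shows that the mean of the $\log V_j$ is below $0.2$ with probability exponentially small in $L$.

Once $4\delta<0.1$, we therefore have $\Pr(t_1<4\delta)\le20c\Delta_1+O(N^{-2})$. This proves (ii). ∎

## 3. SINGLE PROBABILITIES AND COVARIATES

Fix $1\le k\le n$. Let $Y$ be the indicator of $X_N<X_{(k)}$, or equivalently of $R<k$. The procedure $A_n$ gives this event probability $\alpha=k/N$. We now allow each unit to carry a covariate $\xi_i$ as well as its value $X_i$. In split conformal prediction the $X_i$ are the scores, and $Y$ records whether the prediction set covers the new response.

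*Definition 4.* A *report* is a measurable function $r$, with values in $[0,1]$, of the $n$ observed units and of $\xi_N$. With $g=r-\alpha$, its *saving* is
$$\Lambda(r)=E\{(Y-\alpha)^2-(Y-r)^2\}=E\{2g(Y-\alpha)-g^2\}.$$
The *conditional coverage* $C$ is the expectation of $Y$ given the observed units and $\xi_N$.

Since $\Lambda(r)=E(\alpha-C)^2-E(r-C)^2$, we are comparing estimates of $C$ under squared error. The saving is strictly concave in $r$, so it suffices to consider reports that are symmetric in the observed units.

Taken together, the $n$ reports $k/N$ can be improved in every population when $n\ge2$. To see this, let $g_i=w_i^t-1$, with $w^t$ as in the proof of theorem 1, and report
$$r_k=k/N+(g_{k-1}-g_k)/(4N).$$
Summation by parts gives $\sum_k(g_{k-1}-g_k)(1_{\{R<k\}}-k/N)=g_R$. Also $\sum_k(g_{k-1}-g_k)^2\le4\sum_i g_i^2\le3/2$. When $t$ lies strictly between two consecutive members, the $N$ possible values of $g_R$ have sum at least $1/4$. Hence
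$$N\sum_k\Lambda(r_k)\ge\frac1{8N}-\frac3{32N}>0.$$
Averaging over $t$ with respect to $H$ gives a positive total saving in every population. Nevertheless, no one of these reports can be improved separately.

*Theorem 3.* Let $1\le k\le n$, and let the covariates range over any set. If a report has non-negative saving in every population of $N$ units with distinct values, then it is identically $\alpha$.

We shall use the product Ramsey theorem in the following form (Graham *et al.*, 1990, section 5.1). Given positive integers $d,n,s,q$, there is an $s'$ with this property. If the subsets of size at most $n$ of a union of $d$ disjoint sets of size $s'$ are coloured with $q$ colours, then the $d$ sets have subsets of size $s$ on whose union the colour depends only on how many points are taken from each.

Reductions to order-invariant procedures appear in Moran *et al.* (1985) and Yu and Chow (1991). The inductions below are in the spirit of the stepwise Bayes argument of Cohen and Kuo (1985). We write
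$$S(j)=\sum_{i=1}^j(1_{\{i\le k\}}-\alpha)=\min(j,k)-j\alpha,$$
so that $S(0)=S(N)=0$ and $S(j)>0$ for $0<j<N$.

*Proof.* Let $g_j$ be the value of $g$ when the unit with the $j$th lowest value is hidden. The hypothesis is that, in every population,
$$\sum_{j=1}^N\{2(1_{\{j\le k\}}-\alpha)g_j-g_j^2\}\ge0.\tag{7}$$
Fix a sample $z$ of $n$ units and a covariate $\xi^*$. Let $\Xi$ be the finite set consisting of $\xi^*$ and the covariates in $z$.

Consider samples made from a subset $z'\subseteq z$ of size $M$ by adding $a$ units below all of $z$ and $n-M-a$ units above all of $z$. Let $\sigma\in\Xi^{n-M}$ list the covariates of the added units in increasing order of their values, and let $\xi\in\Xi$ be the covariate of the hidden unit.

Colour each set of added values by the finite array of resulting values of $g$, rounded to within $\epsilon$. Ramsey's theorem supplies $N$ low and $N$ high values on which $g$ depends, to within $\epsilon$, only on $(z',a,\sigma,\xi)$. Let $\epsilon\to0$ along a subsequence. We obtain limits $G(z',a,\sigma,\xi)$ that satisfy (7) for every population made by adding low and high units to some $z'$.

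We prove that $G=0$ by induction on $M$, starting from $M=0$. Fix $z'$ of size $M$. For $0\le a\le n-M$, let $\bar G(a)$ and $Q(a)$ be the averages of $G$ and $G^2$ over $(\sigma,\xi)$.

Form a population from $z'$, $a$ low units and $N-M-a$ high units, with the added covariates independent and uniform on $\Xi$. Hiding a member of $z'$ contributes 0 to (7), by the induction hypothesis. When an added unit is hidden, $(\sigma,\xi)$ is uniform. Averaging (7) therefore gives
$$2S(a)\bar G(a-1)-2S(a+M)\bar G(a)\ge aQ(a-1)+(N-M-a)Q(a)\tag{8}$$
for $0\le a\le N-M$. Undefined terms here have coefficient 0.

At $a=0$, (8) gives $\bar G(0)\le0$ if $M>0$. If $M=0$ it gives $Q(0)=0$, and hence $\bar G(0)=0$. Taking $a=1,\ldots,n-M$ in turn shows that every $\bar G(a)\le0$. Starting instead at $a=N-M$ and moving downwards shows in the same way that every $\bar G(a)\ge0$.

The left side of (8) thus vanishes, so every $Q(a)=0$. This completes the induction. The case $M=n$ says that $g(z,\xi^*)=0$. ∎

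Independent sampling leads to a different answer. The function $S$ has a corner at $k$, whereas binomial probabilities vary smoothly, and this difference can be exploited.

*Theorem 4.* Suppose that there are no covariates, and that the observations are independent with an unknown continuous distribution $F$.

(i) Let $k\in\{1,2,n-1,n\}$, with $1\le k\le n$. A report with non-negative saving for every $F$ equals $\alpha$ almost surely for every $F$.

(ii) Let $n\ge9$ and $3\le k\le n-2$. There is a report $r^0$ such that, for every $F$,
$$\Lambda(r^0)\ge N^{-c_1}Eh>0.\tag{9}$$
Here $c_1$ is an absolute constant, and $h$ is the $H$-probability of the sample range.

*Proof.* Reflection of the line interchanges $k$ and $l=N-k$. We may therefore take $k\le2$ in (i) and $k\le l$ in (ii).

For (i), we first reduce to a multinomial problem. Suppose that $|g|>\epsilon_0>0$ with positive probability under some $F$. Compose $g$ with the quantile function of $F$, which is strictly increasing. We may then assume that $F$ is uniform on $(0,1)$, and that the saving is non-negative under every density on $(0,1)$.

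Fix $s\ge n$, and take $s'$ from Ramsey's theorem with $d=n$ and enough colours to record $g$ to within $1/s$. Choose a density point of $\{|g|>\epsilon_0\}$ with distinct coordinates. Centre disjoint intervals of equal length at its coordinates, so short that the set fills more than a fraction $1-(s')^{-n}$ of their product.

Draw $s'$ uniform points from each interval. With positive probability, $|g|>\epsilon_0$ at every $n$-tuple having one point from each interval. Almost surely, every $n$-tuple of distinct drawn points is a Lebesgue point of $g$. Fix a draw with both properties. Ramsey's theorem gives $n$ ordered groups of $s$ points, on which $g$ is within $1/s$ of a function $G_s(c)$ of the vector $c$ of group counts.

For a probability vector $p$, give each point of group $b$ mass $p_b/s$, spread uniformly over a short interval about it. Two sample values come from the same short interval with probability at most $n^2/s$. If $X_{(k)}$ is the $i$th lowest sample value in group $b$, the expectation of $Y$ given the counts is
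$$\theta(c,p)=p_1+\dots+p_{b-1}+ip_b/(c_b+1).$$
Let the common length of the short intervals tend to 0, and then let $s\to\infty$ along a subsequence. We obtain a function $G$, with $|G(1,\ldots,1)|\ge\epsilon_0$, such that for multinomial counts and every $p$
$$E_p[\,2G(c)\{\theta(c,p)-\alpha\}-G(c)^2\,]\ge0.\tag{10}$$

Choose a vector with $G(c)\ne0$ that occupies as few groups as possible, say $d$, and set $p=0$ outside those groups. Only vectors occupying all $d$ groups now contribute. If $d=1$, then $\theta=\alpha$, contradicting (10).

If $d\ge2$, let $M$ be the least total count in the $d-2$ inner groups among the contributing vectors. Give each inner group mass $\epsilon$, and divide the remainder between the outer groups in the ratio $x:(1-x)$. Divide (10) by $\epsilon^M$ and let $\epsilon\to0$. The result is
$$\sum_c\binom nc x^a(1-x)^b\,[\,2G(c)\{\theta_c(x)-\alpha\}-G(c)^2\,]\ge0.\tag{11}$$
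The sum is over contributing vectors with inner total $M$. Their outer counts satisfy $a,b\ge1$ and $a+b+M=n$.

Since $k\le2$, we have $\theta_c(x)=kx/(a+1)$, with one exception. If $k=d=2$ and $a=1$, there is an additional term $(1-x)/n$. In that case, dividing (11) by $x$ and letting $x\to0$ gives $2G(c)(1/n-2/N)\ge G(c)^2$. As $1/n<2/N$, this implies $G(c)\le0$. So (11) remains true when the additional term is deleted.

Multiply by $(1-x)^{M-1}$ and integrate over $(0,1)$. The beta$(a+1,b+M)$ distribution has mean $(a+1)/N$, so every term linear in $G$ vanishes. What remains is strictly negative. This contradiction proves (i).

For (ii), we have $k\ge3$ and $l\ge5$. Fix a point $t$ and put $p=F(t)$. Let $Z$ be the number of sample values below $t$, and $J$ the number of all $N$ values below $t$.

Let $b_1,\ldots,b_n$ satisfy $\sum_jb_j/S(j)=0$, and put $b_0=b_N=0$. Define $G(0)=0$ and $G(j)=G(j-1)-b_j/S(j)$, so that $G(n)=0$. Hiding each value in turn gives
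$$E\{G(Z)(Y-\alpha)\}=Eb_J/N.\tag{12}$$

We construct the $b_j$ from a square. Let $T$ be the linear functional on the span of $u^{-2},\ldots,u^4$ for which $T(1)=1$ and, for $s>0$,
$$T(u^s)=\frac{(k+1)\cdots(k+s)}{(l-1)\cdots(l-s)},\qquad T(u^{-s})=\frac{(l+1)\cdots(l+s)}{(k-1)\cdots(k-s)}.$$
Suppose that some $\phi$ in the span of $u^{-1},1,u,u^2$ has $T(\phi^2)<0$. Write $\phi^2=\sum_sf_su^s$, put $b^0_{k+s}=f_s\binom Nk/\binom N{k+s}$ for $-2\le s\le4$, and let the other $b_j^0$ be 0. Direct substitution gives, for $0<p<1$,
$$Eb_J^0=\binom Nk p^k(1-p)^l\,\phi\Big(\frac p{1-p}\Big)^2\ge0,\qquad\sum_{j=1}^n\frac{b_j^0}{S(j)}=\frac{T(\phi^2)}{S(k)}<0.$$
There is therefore a $\tau>0$ such that $b_j=1+\tau b_j^0$, $1\le j\le n$, satisfies $\sum_jb_j/S(j)=0$. For this choice, and every $p$,
$$Eb_J\ge\Pr(0<J<N)\ge\Pr(0<Z<n).$$

Let $A=\max(1,\max_j|G(j)|)$. The report $\alpha+G(Z)/(NA^2)$ lies in $[0,1]$. By (12), and since $G(0)=G(n)=0$, its saving is at least $\Pr(0<Z<n)/(NA)^2$. Let $r^0$ be its $H$-average over $t$. Concavity gives $\Lambda(r^0)\ge Eh/(NA)^2$.

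It remains to find $\phi$ and to bound $A$. The polynomials 1,
$$\pi_1=1-\frac{l-1}{k+1}u,\qquad\pi_2=1-\frac{2(l-2)}{k+1}u+\frac{(l-2)(l-3)}{(k+1)(k+2)}u^2$$
are orthogonal for $T$, since substitution shows that $T(\pi_1)=T(\pi_2)=T(u\pi_2)=0$. Put $e_i=T(\pi_i/u)$ and $\nu_i=T(\pi_i^2)$. Then $e_1=2N/(k^2-1)$ and $\nu_1=N/\{(k+1)(l-2)\}$. For $\phi_1=u^{-1}-T(u^{-1})-(e_1/\nu_1)\pi_1$ we obtain
$$T(\phi_1^2)=\frac{N(l+1)}{(k-1)^2(k-2)}-\frac{e_1^2}{\nu_1}=\frac{3N\{4-(k-3)(l-3)\}}{(k-1)^2(k-2)(k+1)}.$$

This is negative unless $k=3$ or $(k,l)$ is $(4,6)$, $(4,7)$ or $(5,5)$. In these remaining cases take $\phi=\phi_1-(e_2/\nu_2)\pi_2$, for which $T(\phi^2)=T(\phi_1^2)-e_2^2/\nu_2$. The values are as follows.

| $(k,l)$ | $T(\phi_1^2)$ | $e_2$ | $\nu_2$ |
|---|---|---|---|
| $(4,6)$ | $1/3$ | $17/15$ | $3/5$ |
| $(4,7)$ | $0$ | $11/9$ | $11/27$ |
| $(5,5)$ | $0$ | $5/7$ | $15/14$ |
| $(3,l)$, $l\ge7$ | $3N/4$ | $\dfrac{N(2l-1)}{10(l-1)}$ | $\dfrac{N(l+2)}{10(l-1)(l-4)}$ |

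The first three rows give $T(\phi^2)<0$ directly. In the last row, $(2l-1)^2\ge3(l-1)(l+2)$ and $l-4\ge3$, so $e_2^2/\nu_2\ge9N/10>3N/4$.

In every case the $f_s$, the binomial ratios and $T(\phi^2)$ are ratios of integers bounded by a fixed power of $N$. Since $1/N\le S(j)\le N$ for $1\le j\le n$, both $\tau$ and $A$ are bounded by a fixed power of $N$. This proves (9). ∎

The saving in (9) is small. However, the factor $N^{-c_1}$ is much larger than $\zeta_N$, so it can pay for the use of covariates.

*Theorem 5.* Let the units $(\xi_i,X_i)$ be independent and identically distributed, with $\xi_i$ in a fixed Euclidean space and with a continuous marginal distribution for $X_i$. Let $k=k_n$ satisfy $k/N\to\alpha_0\in(0,1)$. There are reports $r_n$ such that, under every such law,

(i) $\Lambda(r_n)>0$ whenever $n\ge9$ and $3\le k\le n-2$;

(ii) $E(r_n-C)^2\to0$.

*Proof.* Let $F$ be the distribution of $X_i$, and put $C_b(\xi)=\Pr\{F(X_i)\le b\mid\xi_i=\xi\}$. Then
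$$E|C-C_{\alpha_0}(\xi_N)|\le E|F(X_{(k)})-\alpha_0|\to0.$$

Stone (1977) proved that suitable nearest neighbour averages estimate the regression of a bounded response consistently in mean square, under every joint law. Their weights are non-negative, have sum 1, and depend only on the covariates. Let $\hat C$ be such an average over the first $m$ units, the response being the indicator that $X_i$ is at most their empirical $\alpha_0$-quantile.

With probability tending to 1, all these responses lie between the indicators of $F(X_i)\le\alpha_0-\epsilon$ and $F(X_i)\le\alpha_0+\epsilon$. The regressions of those indicators differ by $2\epsilon$ in mean. Since $\epsilon$ is arbitrary, $E\{\hat C(\xi_N)-C\}^2\to0$.

For $N$ below an absolute bound, use $r^0$, or $\alpha$ if $r^0$ is not defined. For larger $N$, condition on the first $m$ units and on the set of the other $L$. Apply lemma 1 with $K=1$ and
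$$a_{1j}=(Y_j-\alpha)^2-\{Y_j-\hat C(\xi_j)\}^2,$$
where $j$ ranges over those $L$ units and $Y_j$ indicates that unit $j$ has one of the $k$ lowest values among all $N$. When $j$ is hidden, form $u_j$ by omitting term $j$ and using the $k$ lowest visible values. At most one other indicator changes, so $|u_j-t_1|\le3/L$.

Let $r'=\lambda_0\alpha+\lambda_1\hat C(\xi_N)$ if the range of the first $m$ values has $H$-probability at least $1/N$, and let $r'=\alpha$ otherwise. By Markov's inequality, the first case has probability at most $NEh$. Thus (4) and concavity give $\Lambda(r')\ge-N\zeta_NEh$. Put
$$r_n=(1-1/N)r'+r^0/N.$$
Then $\Lambda(r_n)\ge(N^{-c_1-1}-N\zeta_N)Eh$, which is positive beyond an absolute bound on $N$. This proves (i).

For a fixed law, the first case has probability tending to 1. By (4), $\Lambda(r_n)\ge\Lambda\{\hat C(\xi_N)\}-o(1)$. Equivalently, $E(r_n-C)^2\le E\{\hat C(\xi_N)-C\}^2+o(1)$, which proves (ii). ∎

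The saving in theorem 5 tends to the variance of $C_{\alpha_0}(\xi)$. This is positive whenever the limiting coverage depends on the covariate. Theorem 3 shows that no saving at all is available if the report must be as good as $\alpha$ in every finite population.

## 4. SPLITTING PROCESSES AND CONCLUSIONS

Our results are compatible with the coherence of $A_n$, because no rule has a gain bounded away from 0 over all populations. Indeed, Ramsey's theorem gives a population in which a symmetric rule has nearly the same weight vector at all $N$ possible samples. The weights received then have mean nearly 1, and Jensen's inequality bounds the gain by an arbitrarily small number. The improvements also need more than the ranks. A symmetric rule invariant under all increasing transformations has constant weights, and cannot gain.

There is, however, a consequence for the nested splitting process of Hill (1993). In that finitely additive process, $X_{i+1}$ splits from each earlier value with probability $1/(i+1)$. It then differs from that value, but lies in any prescribed neighbourhood of it with probability 1. With probability $1/60$, $X_3$ and $X_4$ split from $X_1$, and $X_5$ splits from $X_2$. The first five values are then separated.

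Let $n\ge4$, generate $N$ values in this way, and present them in uniformly random order. By (3) and (5), $w^*$ has expected gain at least $\kappa/(360N^2)$. Suppose that $R$ were uniform conditionally on every sample event of positive probability. The functions $\log w_i^*$ are bounded, so uniform approximation by simple functions would give an expected gain of at most 0. Thus $A_n$, in this conditional sense, fails for a random sample from a population created by splitting.

This does not contradict theorem 1 of Hill (1993). That theorem concerns the order of generation, and exchangeability of distribution functions, which Hill notes is weaker than exchangeability of laws. It shows that the distinction matters in passing from the process to random sampling.

In conclusion, for real observations without ties and $n\ge2$, lack of prior knowledge does not protect $A_n$ from being beaten in logarithmic score. Rules (1) and (2) are simple and apply to small samples. The constructions in theorems 2 and 5 show what is attainable in the limit, but our constants require very large samples. We have not settled the admissibility of $k/N$ under independent sampling when $5\le n\le8$ and $3\le k\le n-2$.

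## REFERENCES

Braun, S., Holzmüller, D., Jordan, M. I. and Bach, F. (2025) Conditional coverage diagnostics for conformal prediction. arXiv:2512.11779.

Brown, L. D. (1988) Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. *Ann. Statist.*, **16**, 1567–1593.

Cohen, M. P. and Kuo, L. (1985) The admissibility of the empirical distribution function. *Ann. Statist.*, **13**, 262–271.

Cover, T. M. (1987) Pick the largest number. In *Open Problems in Communication and Computation* (eds T. M. Cover and B. Gopinath), p. 152. New York: Springer.

Datta, J., Polson, N. G., Sokolov, V. and Zantedeschi, D. (2025) Conformal prediction = Bayes? arXiv:2512.23308.

Dempster, A. P. (1963) On direct probabilities. *J. R. Statist. Soc.* B, **25**, 100–110.

Devroye, L. (1983) The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.*, **11**, 896–904.

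Even-Dar, E., Kearns, M., Mansour, Y. and Wortman, J. (2008) Regret to the best vs. regret to the average. *Mach. Learn.*, **72**, 21–37.

Feller, W. (1971) *An Introduction to Probability Theory and Its Applications*, vol. 2, 2nd edn. New York: Wiley.

Fisher, R. A. (1939) Student. *Ann. Eugen.*, **9**, 1–9.

Graham, R. L., Rothschild, B. L. and Spencer, J. H. (1990) *Ramsey Theory*, 2nd edn. New York: Wiley.

Hill, B. M. (1968) Posterior distribution of percentiles: Bayes' theorem for sampling from a population. *J. Am. Statist. Ass.*, **63**, 677–691.

Hill, B. M. (1993) Parametric models for $A_n$: splitting processes and mixtures. *J. R. Statist. Soc.* B, **55**, 423–433.

Jakobsen, S. K. (2015) A numbers-on-foreheads game. arXiv:1502.02849.

Kiefer, J. (1977) Conditional confidence statements and confidence estimators. *J. Am. Statist. Ass.*, **72**, 789–808.

Lane, D. and Sudderth, W. (1978) Diffuse models for sampling and predictive inference. *Ann. Statist.*, **6**, 1318–1336.

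McSherry, F. and Talwar, K. (2007) Mechanism design via differential privacy. In *Proc. 48th IEEE Symp. Foundations of Computer Science*, pp. 94–103.

Moran, S., Snir, M. and Manber, U. (1985) Applications of Ramsey's theorem to decision tree complexity. *J. Ass. Comput. Mach.*, **32**, 938–949.

Stein, C. (1956) Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proc. 3rd Berkeley Symp. Mathematical Statistics and Probability*, vol. 1, pp. 197–206.

Stone, C. J. (1977) Consistent nonparametric regression. *Ann. Statist.*, **5**, 595–620.

Vovk, V. (2025a) Inductive randomness predictors: beyond conformal. arXiv:2503.02803.

Vovk, V. (2025b) Universality of conformal prediction under the assumption of randomness. arXiv:2502.19254.

Vovk, V., Gammerman, A. and Shafer, G. (2005) *Algorithmic Learning in a Random World*. New York: Springer.

Yu, Q. (1989) Inadmissibility of the empirical distribution function in continuous invariant problems. *Ann. Statist.*, **17**, 1347–1359.

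Yu, Q. and Chow, M. (1991) Minimaxity of the empirical distribution function in invariant estimation. *Ann. Statist.*, **19**, 935–951.
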